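# Constant-Factor Optimal Update Policies for Top-K and Matroid Selection from Independent Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** A destination must repeatedly select the $\mathsf K$ best of $\mathsf N$ remote sources, or more generally the maximum-score basis of a matroid, and every update has unit cost. We assume that the sources are independent of one another and have finite alphabets and known laws. Their dynamics are otherwise arbitrary. We first consider networks without feedback. If any policy attains update rate $r>0$ and error probability $\epsilon>0$, then an explicit policy, tuned by the ratio $r/\epsilon$, attains $6r$ and $6\epsilon$. The comparison covers all encoders and decoders, including those that use timing and silence. We then let the sources overhear one another over several rounds per slot, and give a policy within an absolute constant factor of the best interactive policy. Neither policy plans ahead. For top-$\mathsf K$ selection from finite-state Markov sources, both use a number of arithmetic operations polynomial in $\mathsf N$, the number of states, the horizon and $r/\epsilon$.

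## I. Introduction and Outline

Status updates are usually collected in order to make a choice. A dispatcher wants the least loaded servers, and a network operator wants the spanning tree with the best links. The natural measure of an update policy is then how often the destination chooses differently than it would with full knowledge.

This measure is hard to optimize for two reasons, both visible in the dispatcher's problem. First, a change in one queue matters only in relation to the other queues, which that server cannot see. The error is therefore not a sum of per-source penalties. Second, a server's silence is itself evidence about its queue, and the meaning of that evidence depends on the policy being designed. The result is a decentralized control problem with signaling, whose joint state space grows exponentially with the number of sources.

Before describing our approach, we review how earlier work has treated these difficulties. Age of information [2] avoids both by replacing the decision with a measure of freshness. For a single source, remote estimation theory addresses signaling directly, and jointly optimal transmitters and estimators are known under symmetry and unimodality assumptions [3]–[5]. Outside such settings, silence has been exploited through reinforcement learning [6].

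With several sources, a common approach is to add up per-source costs and decouple the sources by a Lagrangian relaxation, following Whittle [7]. Recent examples are [8], [9]. A cost on the joint state is treated in [10] through a belief-state decision process for a pull-based monitor.

The closest work, and our starting point, is that of Graves, Perazzone and Chan [1]. They study the probability of misidentifying the $\mathsf K$ most preferred free sources, and note that it does not fit the restless bandit framework. They bound it within a factor of four by a more tractable expression, which they then optimize. Their sources are binary Markov chains with fixed priorities, and their destination holds the last reported values.

Top-$\mathsf K$ monitoring has also been studied for distributed data streams [11], [12]. Mäcker, Malatyali and Meyer auf der Heide [13], [14] use a broadcast channel to track the top $\mathsf K$ of $\mathsf N$ integer values bounded by $\Delta$. They obtain competitive ratio $O(\mathsf K\log \mathsf N+\log\Delta)$ against an offline algorithm restricted to interval filters. Their inputs are adversarial, so neither their guarantee nor ours implies the other.

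In this paper, we determine the trade-off between update rate and error probability up to absolute constants, for all independent finite-alphabet sources with known laws and for every matroid. We do so both with and without interaction. We know of no earlier constant-factor guarantee in this setting, even for selecting the best of several multi-state Markov sources.

Our policies compare the truth with a sample from the destination's posterior and attribute any disagreement to a bounded number of sources. We show that the resulting reports can be charged to the updates and errors of any competing policy. Section II specifies the model, Section III gives the policies and theorems, and the appendices contain the proofs.

Several ingredients are borrowed. Posterior sampling goes back to Thompson [15], and paying with probability proportional to the current loss is familiar from online algorithms [16]. Conditioning on an unordered pair of samples is used for prophet inequalities [17], and witness pairs are used for spanning trees with uncertain weights [18]. We also use the rectangle property of protocols [19], a second-moment bound for a planted distribution in the spirit of [20], and a theorem of Bourgain [21].

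## II. Notation and Model

### A. Notation

We write $[q]=\{1,\dots,q\}$, use bold letters for vectors, and denote symmetric difference by $\triangle$. Given vectors $\mathbf z,\mathbf z'$ and a set $\mathcal A$ of coordinates, $\mathbf z^{\mathcal A}$ is the vector that agrees with $\mathbf z'$ on $\mathcal A$ and with $\mathbf z$ elsewhere. We abbreviate $\mathbf z^{\{n\}}$ to $\mathbf z^n$. The vector $\mathbf z_{-n}$ omits coordinate $n$.

### B. Model

In slot $t\in[\mathsf T]$, source $n\in[\mathsf N]$ observes $X_n(t)$. Its *history* is $H_n(t)=(X_n(1),\dots,X_n(t))$. It also has a real *score* $V_n(t)$, which need not be determined by its history. This allows for noisy observations and for decisions that take effect after a delay.

All of these variables take finitely many values. The $\mathsf N$ processes $(X_n(\cdot),V_n(\cdot))$ are mutually independent and their laws are known. They need not be stationary or Markov. Ties are broken by source index, so we may assume that different sources have disjoint sets of possible scores.

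An update may have any content and is delivered reliably. All nodes may use a shared random seed that is independent of the sources. We consider two classes of policies.

- In a **one-way** policy, each source either sends one update or stays silent in each slot. Its action depends on its own history and the seed.
- In an **interactive** policy, each slot has a finite number of rounds, chosen by the policy. In each round, a source's action may also depend on all earlier updates and silences.

Interactive policies include those with unlimited free feedback, since the sources can compute anything that the destination could tell them. In both classes, $U_n(t)$ denotes the number of updates that source $n$ sends in slot $t$.

### C. System Operation

Fix a matroid on $[\mathsf N]$, and let $f(\mathbf v)$ be its maximum-weight basis under scores $\mathbf v$. This basis is unique because the scores are distinct. The uniform matroid gives top-$\mathsf K$ selection, a partition matroid gives selection with quotas, and a graphic matroid gives the best spanning tree.

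At the end of slot $t$, the destination selects a set $\hat B(t)$, using the seed and all updates and silences so far.

**Operational Definition 1.** The *update rate* of a policy is
$$R=\frac1{\mathsf T}\sum_{t=1}^{\mathsf T}\sum_{n=1}^{\mathsf N}\mathbb E[U_n(t)].$$

**Operational Definition 2.** The *error probability* of a policy is
$$P=\frac1{\mathsf T}\sum_{t=1}^{\mathsf T}\Pr\big(\hat B(t)\ne f(\mathbf V(t))\big).$$

The problem of [1] is a special case, up to a shift of the time index. Let $V_n(t)=\mathsf K+\mathsf N+1-n$ if source $n$ is free at time $t+1$, and let $V_n(t)=-n$ otherwise. Add $\mathsf K$ dummy sources with constant scores $1,\dots,\mathsf K$. The top $\mathsf K$ are then the most preferred free sources, completed by dummies when necessary. Unlike [1], we treat the destination's rule as part of the design.

## III. Main Theorems

Our first task is to attribute a disagreement between two selections to a single source. Given score vectors $\mathbf v,\mathbf v'$, let $a_n=\min(v_n,v_n')$ and $b_n=\max(v_n,v_n')$. By a fixed rule depending only on $(\mathbf a,\mathbf b)$, choose bases $\mathcal B_1,\mathcal B_2$ that maximize
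$$\sum_{n\in\mathcal B_1\cup\mathcal B_2}b_n+\sum_{n\in\mathcal B_1\cap\mathcal B_2}a_n. \tag{1}$$
Call $\mathcal C=\mathcal B_1\triangle\mathcal B_2$ the *contested set*. For top-$\mathsf K$ selection, this amounts to pooling all $2\mathsf N$ scores and taking the sources with exactly one score among the largest $2\mathsf K$. Define the *blame*
$$q_n(\mathbf v,\mathbf v')=\begin{cases}1/|\mathcal C|& n\in\mathcal C\text{ and }f(\mathbf v^n)\ne f(\mathbf v),\\0&\text{otherwise.}\end{cases}$$

Three properties are immediate.

- **(Q1)** $\sum_n q_n\le1$.
- **(Q2)** $q_n$ is unchanged when $v_n$ and $v_n'$ are exchanged.
- **(Q3)** $q_n>0$ only if $f(\mathbf v^n)\neq f(\mathbf v)$.

The first theorem shows that blame accounts for at least half of the probability of disagreement.

**Theorem 3.** *For every matroid, if $\mathbf V,\mathbf V'$ are independent samples from the same product law, then*
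$$\sum_{n=1}^{\mathsf N}\mathbb E\,q_n(\mathbf V,\mathbf V')\ge\frac12\Pr\big(f(\mathbf V)\ne f(\mathbf V')\big).$$

*Proof.* See Appendix A. Given $(\mathbf a,\mathbf b)$, each score is determined by a fair coin. If $\mathcal C$ is empty, the coins do not affect the selection. Otherwise, turning over the coin of a random contested source changes it with probability at least $1/2$. ∎

We now describe the features shared by our two policies. Each has a parameter $\eta>0$, the number of updates considered equal in cost to one error. Each divides a slot into $L$ *audits*. A source that *reports* at an audit sends its history. The *record* consists of the outcomes of the audits so far: the reports, the silences, and any shared random draws.

At each audit in slot $t$, source $n$ forms its *state* $Z_n=(H_n(t),V_n)$. Here $V_n$ is a fresh private draw from the conditional law of $V_n(t)$ given $H_n(t)$. If the score is observed, $V_n$ is simply the score.

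A *twin* $\mathbf Z'$, with scores $\mathbf V'$, is an independent draw from the conditional law of $\mathbf Z$ given the record. This law is always a product law (Lemma 12). At the end of each slot, the destination draws a twin and selects $f(\mathbf V')$.

**One-way audit policy.** Let $L=\lceil\eta\rceil$. At a given audit, let $\Lambda_m$ be the unconditional law of $(V_m,V_m')$. It is determined by the rules for the earlier audits, so it is known in advance. Each source $n$ acts as follows, using private randomness.

1. It forms $Z_n$ and draws $Z_n'$ given its own part of the record.
2. For each $m\ne n$, it simulates a pair of scores from $\Lambda_m$.
3. It evaluates $q_n$ on the two resulting score vectors and reports with probability $(\eta/L)\,q_n$.

These audits are internal computations. A source combines all of its reports in a slot into one update. Define
$$W=\frac1{\mathsf TL}\sum_{\text{audits}}\ \sum_{n=1}^{\mathsf N}\mathbb E\,q_n(\mathbf V,\mathbf V').$$

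**Theorem 4.** *In the model of Section II, for every matroid and every $\eta>0$, the one-way audit policy satisfies*
$$R\le\eta W,\qquad P\le2W.$$
*Conversely, every one-way policy, with rate $R^*$ and error probability $P^*$, satisfies*
$$P^*+R^*/\eta\ge W/2.$$
*Hence the audit policy minimizes $P+R/\eta$ over one-way policies to within a factor of $6$. If some one-way policy has $R^*\le r$ and $P^*\le\epsilon$, where $r,\epsilon>0$, then the choice $\eta=2r/\epsilon$ gives $R\le6r$ and $P\le6\epsilon$.*

*Proof.* See Appendix B. A blamed source has two histories that agree up to its last report and call for different selections. A competitor must either have sent a later update on one of them or make an error on one of them. The two histories are exchangeable, so each report can be charged, in expectation, to what the competitor does on the true history. ∎

**Remark 5.** The proof uses only (Q1)–(Q3) and Theorem 3. For the priority selection of [1], one may instead blame the first source at which $\mathbf v$ and $\mathbf v'$ differ, provided that changing it changes the selection. The factor $1/2$ in Theorem 3 then becomes $1$. The factors of $6$ become $4$, now with $\eta=r/\epsilon$.

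Interaction can reduce the optimal rate by an unbounded factor. Consider one slot in which each source observes whether it is free, each is free with probability $1/2$, and the first free source must be identified without error. A one-way policy needs $\mathsf N/2$ expected updates, since no source may be silent in both of its states. With interaction, the sources take turns and only the first free one speaks.

Competing with interactive policies therefore needs a further idea. Whether the competitor makes source $n$ speak now depends on the true histories of the other sources, which a private simulation cannot supply. We replace the blamed source by a small set, chosen from the twin, whose scores are likely to change the selection when inserted into an independent sample.

**Definition 6.** Let $\mathbf V,\mathbf V'$ be independent samples from a product law, and let $\omega$ be auxiliary randomness independent of both. A *$(k,c_1,c_2)$-probe* for this law is a set $\mathcal S=\mathcal S(\mathbf V',\omega)$ that is either empty or has between $2$ and $k$ members, such that $w=\Pr(\mathcal S\ne\emptyset)$ satisfies
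$$w\ge c_1\Pr\big(f(\mathbf V)\ne f(\mathbf V')\big), \tag{2}$$
$$\Pr\big(f(\mathbf V^{\mathcal A})\ne f(\mathbf V)\text{ for some }\mathcal A\subseteq\mathcal S\big)\ge c_2w. \tag{3}$$

**Theorem 7.**

*(a) For top-$\mathsf K$ selection, the following is a $(2,1,\frac1{12})$-probe for every product law. Draw a third sample $\mathbf V''$. If $f(\mathbf V')=f(\mathbf V'')$, let $\mathcal S=\emptyset$. Otherwise let $\mathcal S=\{m,n\}$, with $m$ uniform on $f(\mathbf V')\setminus f(\mathbf V'')$ and $n$ uniform on $f(\mathbf V'')\setminus f(\mathbf V')$.*

*(b) There are absolute constants $k$ and $c>0$ such that every matroid and every product law admit a $(k,c,c)$-probe.*

*Proof.* See Appendix C. Part (a) uses the symmetry among the three samples. Part (b) applies Bourgain's theorem to a random parity of the selected basis. ∎

**Interactive audit policy.** Let $L=\lceil\mathsf N\eta\rceil$. Each audit takes two rounds and uses the probe of Theorem 7 for the current posterior law of the scores.

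1. The shared seed supplies a twin $\mathbf Z'$ and the randomness $\omega$. Independently, it picks at most one source, each with probability $\eta/L$.
2. The chosen source $n$ substitutes its own score into the twin and computes $\mathcal S((V_n,\mathbf V'_{-n}),\omega)$.
3. If $n$ belongs to this set, it reports and names the set. The other members then report. Otherwise nobody transmits.

**Theorem 8.** *There is an absolute constant $\mathsf C$ with the following property. In the model of Section II, for every matroid, every $\eta>0$ and every interactive policy with rate $R^*$ and error probability $P^*$, the interactive audit policy satisfies*
$$P+R/\eta\le\mathsf C\,(P^*+R^*/\eta).$$
*In particular, if $R^*\le r$ and $P^*\le\epsilon$, where $r,\epsilon>0$, then $\eta=r/\epsilon$ gives $R\le2\mathsf Cr$ and $P\le2\mathsf C\epsilon$. For top-$\mathsf K$ selection with the probe of Theorem 7(a),*
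$$\max\Big\{P,\ \frac R{4\eta}\Big\}\le\frac{24R^*}{\eta}+5184P^*. \tag{4}$$

*Proof.* See Appendix D. The charging argument of Theorem 4 is combined with the rectangle property. A second-moment bound shows that the competitor's errors cannot be concentrated on the inputs that the probe produces. ∎

**Remark 9.** Suppose that the top $\mathsf K$ can be tracked without error at rate $r$. Then (4) gives arbitrarily small error at rate at most $96r$, however large $\mathsf N$, $\mathsf K$ and the alphabets are. The constants in (4) have not been optimized, and we do not evaluate $\mathsf C$ for general matroids. The interactive policy uses $2\lceil\mathsf N\eta\rceil$ rounds per slot, and silent rounds are not charged.

For fixed $\eta$, neither policy depends on $\mathsf T$, so the guarantees hold for all horizons at once. Our last theorem shows that top-$\mathsf K$ selection never requires enumerating the joint state space.

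**Theorem 10.** *Consider top-$\mathsf K$ selection. Suppose that each $X_n$ is a Markov chain with at most $\mathsf Q$ states, that each score takes at most $\mathsf Q$ values, and that the law of $V_n(t)$ given $H_n(t)$ depends only on $t$ and $X_n(t)$. Then reports may carry the current observation in place of the history. Both audit policies, and the quantity $W$, can be computed with a number of arithmetic operations polynomial in $\mathsf N,\mathsf Q,\mathsf T$ and $\lceil\eta\rceil$.*

*Proof.* See Appendix E. ∎

## Appendix A: Proof of Theorem 3

We use the following standard facts about matroids [22]. Let $\mathcal P$ be the convex hull of the indicator vectors of the bases.

- **(M1)** For any real weights, a basis is optimal if and only if no single exchange increases its weight. The optimal bases are themselves the bases of a matroid.
- **(M2)** Let $\mathcal B$ be optimal. After the weight of $n$ is raised, some optimal $\mathcal B'$ has $\mathcal B'\setminus\mathcal B\subseteq\{n\}$. After it is lowered, some optimal $\mathcal B'$ has $\mathcal B\setminus\mathcal B'\subseteq\{n\}$.
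- **(M3)** The intersection of $2\mathcal P$ with a box with integer corners has integer vertices. Every integer point of $2\mathcal P$ is the sum of the indicator vectors of two bases.

Condition on $(\mathbf a,\mathbf b)$. Then $\mathbf V$ can be generated by independent fair coins, with $V_n=b_n$ on heads and $V_n=a_n$ on tails. We allow $a_n=b_n$.

*Step 1: thresholds.* Consider the concave function
$$\phi(\mathbf y)=\sum_n\big[b_n\min(y_n,1)+a_n\max(y_n-1,0)\big]$$
on $\mathbb R^{\mathsf N}$. It is affine on each unit box with integer corners, and its value at $\mathbf y=\mathbf 1_{\mathcal B_1}+\mathbf 1_{\mathcal B_2}$ is (1). By (M3), this $\mathbf y$ maximizes $\phi$ over $2\mathcal P$.

Hence $\phi$ has a supergradient $\boldsymbol\tau$ at $\mathbf y$ such that $\mathbf y$ maximizes $\langle\boldsymbol\tau,\cdot\rangle$ over $2\mathcal P$. Both $\mathcal B_1$ and $\mathcal B_2$ are therefore optimal for the weights $\boldsymbol\tau$. With $\mathcal F=\mathcal B_1\cap\mathcal B_2$, the supergradient condition gives
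$$\tau_n=a_n\ \text{ on }\mathcal F,\qquad a_n\le\tau_n\le b_n\ \text{ on }\mathcal C,\qquad\tau_n=b_n\ \text{ elsewhere}.$$

Let $\mathcal H\subseteq\mathcal C$ be the contested sources whose coins show heads, and let $\mathcal G=\mathcal F\cup\mathcal H$. Then $V_n\ge\tau_n$ on $\mathcal G$ and $V_n\le\tau_n$ off $\mathcal G$.

Start from any $\boldsymbol\tau$-optimal basis $\mathcal B$, and change the weights from $\boldsymbol\tau$ to $\mathbf V$ one coordinate at a time. By (M2), we can maintain an optimal basis without ever decreasing its number of elements in $\mathcal G$. Thus
$$|f(\mathbf V)\cap\mathcal G|\ge|\mathcal B\cap\mathcal G|\quad\text{for every $\boldsymbol\tau$-optimal }\mathcal B. \tag{5}$$

If $\mathcal C=\emptyset$, then $\mathcal G=\mathcal B_1$, and (5) gives $f(\mathbf V)=\mathcal B_1$ for every outcome of the coins. In this case $f(\mathbf V)=f(\mathbf V')$.

*Step 2: a basis with many heads.* Now suppose that $|\mathcal C|=2u>0$, so that the rank is $|\mathcal F|+u$. By (M1), the set $\mathcal F\cup(\mathcal H\cap\mathcal B_1)$ extends to a $\boldsymbol\tau$-optimal basis $\mathcal B$ by adding $u-|\mathcal H\cap\mathcal B_1|$ elements of $\mathcal B_2\setminus\mathcal B_1$.

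Choose this extension using only the coins of $\mathcal B_1\setminus\mathcal B_2$. Each added element then lies in $\mathcal H$ with conditional probability $1/2$. Since $\mathbb E|\mathcal H\cap\mathcal B_1|=u/2$, inequality (5) gives
$$\mathbb E|f(\mathbf V)\cap\mathcal G|\ge|\mathcal F|+\frac u2+\frac u4 .$$
It follows that
$$\mathbb E|f(\mathbf V)\cap\mathcal H|\ge\frac{3u}4,\qquad \mathbb E|f(\mathbf V)\cap(\mathcal C\setminus\mathcal H)|\le\frac u4.$$

*Step 3: influence.* Replacing $V_n$ by $V_n'$ turns over coin $n$. Therefore
$$\begin{aligned}\sum_{n\in\mathcal C}\Pr\big(f(\mathbf V^n)\ne f(\mathbf V)\big)&\ge\sum_{n\in\mathcal C}\Big[\Pr\big(n\in f(\mathbf V)\mid n\in\mathcal H\big)-\Pr\big(n\in f(\mathbf V)\mid n\notin\mathcal H\big)\Big]\\&\ge2\Big(\frac{3u}4-\frac u4\Big)=\frac{|\mathcal C|}2 .\end{aligned}$$
So the conditional expectation of $\sum_nq_n$ is at least $1/2$ whenever $\mathcal C\neq\emptyset$. The selections can differ only in that case, and averaging over $(\mathbf a,\mathbf b)$ completes the proof. ∎

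## Appendix B: Proof of Theorem 4

We begin with conventions and a lemma that apply to both audit policies.

**Context 11.** Fix a competing policy and run it on the same sources as the audit policy. The bounds to be proved are linear in $(R^*,P^*)$, so we may condition on the competitor's seed and take it to be deterministic.

At an audit in slot $t$, let $\ell_n\le t$ be the slot of source $n$'s latest report under the audit policy, with $\ell_n=0$ if there is none. For a state vector $\mathbf z$, run the competitor through slot $t$ on the histories in $\mathbf z$.

- Let $e(\mathbf z)=1$ if its selection in slot $t$ is wrong for the scores in $\mathbf z$, and let $e(\mathbf z)=0$ otherwise.
- Say that $n$ is *behind at* $\mathbf z$ if the competitor makes $n$ transmit in some slot of $(\ell_n,t]$.

A report is *paid* if, just before it, its sender is behind at the true histories.

**Lemma 12.** *Under either audit policy, the following hold.*

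*(a) At each audit, given the record, $\mathbf Z$ and $\mathbf Z'$ are independent with the same product law, and the histories in $Z_n$ and $Z'_n$ agree through slot $\ell_n$. Also, $\mathbb E\,e(\mathbf Z)$ is the competitor's error probability in that slot.*

*(b) The audit policy's error probability in a slot is at most $\Pr(f(\mathbf V)\ne f(\mathbf V'))$, evaluated at any audit of that slot.*

*(c) The expected total number of paid reports is at most $\mathsf TR^*$.*

*Proof.* (a) Given $\mathbf H(t)$, the record is independent of $\mathbf V(t)$. Hence $\mathbf Z$ and $(\mathbf H(t),\mathbf V(t))$ have the same joint law with the record, which proves the last claim.

Each entry of the record is either a shared draw, whose law depends only on earlier entries, or an action of one source, whose law depends only on earlier entries and that source's history. The likelihood of the record therefore factors over the sources. So does the prior, and hence so does the posterior. Finally, the record contains $H_n(\ell_n)$.

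(b) With record $D$, a twin gives the wrong selection with probability
$$1-\mathbb E\sum_{\mathcal B}\Pr\big(f(\mathbf V(t))=\mathcal B\mid D\big)^2 .$$
By Jensen's inequality, this cannot increase as the record grows within the slot.

(c) The intervals $(\ell_n,t]$ belonging to successive reports of source $n$ are disjoint. The interval of a paid report contains an update by $n$ under the competitor. ∎

*Proof of Theorem 4.* Fix an audit, and let $D_n$ be source $n$'s part of the record. The triples $(D_n,Z_n,Z_n')$ are independent over $n$. The law of each is invariant under exchanging $Z_n$ and $Z'_n$.

Because the competitor is one-way, whether $n$ is behind at $\mathbf z$ depends only on $D_n$ and $z_n$. Write $\chi_n(z_n)$ for its indicator. With $q_n=q_n(\mathbf V,\mathbf V')$, put
$$w=\sum_n\mathbb E\,q_n,\qquad\kappa=\sum_n\mathbb E[q_n\chi_n(Z_n)].$$
The pairs simulated by source $n$ have the same law as the actual pairs $(V_m,V_m')$, $m\neq n$, and both families are independent of $(D_n,Z_n,Z'_n)$. The audit therefore produces $(\eta/L)w$ reports and $(\eta/L)\kappa$ paid reports in expectation.

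Summing over audits gives $R\le\eta W$. Theorem 3, applied conditionally on the record, and Lemma 12(b) give $P\le2W$.

For the converse, suppose that $q_n>0$ and $\chi_n(Z_n)=\chi_n(Z_n')=0$. Under the competitor, source $n$ acts identically on these two histories: they agree through slot $\ell_n$, and it is silent on both afterwards. The competitor thus makes the same selection at $\mathbf Z$ and at $\mathbf Z^n$. By (Q3), it is wrong at one of them. Hence, in all cases,
$$q_n\le q_n\big[\chi_n(Z_n)+\chi_n(Z_n')+e(\mathbf Z)+e(\mathbf Z^n)\big].$$
Exchanging $Z_n$ and $Z_n'$ and using (Q2), we obtain
$$\mathbb E\,q_n\le2\,\mathbb E[q_n\chi_n(Z_n)]+2\,\mathbb E[q_ne(\mathbf Z)].$$
Summing over $n$ and using (Q1) gives
$$w\le2\kappa+2\,\mathbb E\,e(\mathbf Z).$$

By Lemma 12(c), the average of $\kappa$ over the $\mathsf TL$ audits is at most $R^*/\eta$. By Lemma 12(a), the average of $\mathbb E\,e(\mathbf Z)$ is $P^*$. Thus $W\le2(P^*+R^*/\eta)$, and
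$$P+R/\eta\le3W\le6(P^*+R^*/\eta).$$
If $R^*\le r$, $P^*\le\epsilon$ and $\eta=2r/\epsilon$, then $W\le3\epsilon$. This gives $R\le6r$ and $P\le6\epsilon$. ∎

## Appendix C: Proof of Theorem 7

### A. Top-$\mathsf K$ Selection

Condition (2) holds with equality for $c_1=1$. For (3), fix three score vectors and assign them to the roles $(\mathbf V,\mathbf V',\mathbf V'')$ by a uniformly random permutation. Call the event in (3) a *success*.

If the three selections coincide, then $\mathcal S=\emptyset$. Otherwise, we exhibit one of the six assignments that succeeds with probability at least $1/2$. Averaging over the three vectors then proves (3) with $c_2=1/12$.

Suppose first that exactly two selections coincide. Choose the assignment with $f(\mathbf V)=f(\mathbf V'')\neq f(\mathbf V')$. Then $n\in f(\mathbf V)$, $m\notin f(\mathbf V)$ and $V_m'>V_n'$. So $\mathcal A=\{m,n\}$ always succeeds.

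Now suppose that the selections $\mathcal K_1,\mathcal K_2,\mathcal K_3$ are distinct. Let $x_i$ count the sources that lie only in $\mathcal K_i$. Let $y_i$ count those that lie in both other sets but not in $\mathcal K_i$. Then $|\mathcal K_i\setminus\mathcal K_j|=x_i+y_j$ for $i\ne j$. Since the sets have equal size, $x_i-y_i$ has a common value $d$. Number the sets so that $y_3$, and hence $x_3$, is smallest, and let the third vector be $\mathbf V''$.

- *Case $d\ge0$.* Of the first two vectors, let $\mathbf V'$ be one whose $\mathsf K$-th largest score is greatest, and let $i$ be its index. With probability $x_i/(x_i+y_3)\ge1/2$, we have $m\notin f(\mathbf V)$. Then $V_m'$ exceeds the $\mathsf K$-th largest score of $\mathbf V$, so $\mathcal A=\{m\}$ succeeds.
- *Case $d<0$.* Of the first two vectors, let $\mathbf V'$ be one whose $(\mathsf K+1)$-th largest score is least, and let $i$ be its index. With probability $y_i/(x_3+y_i)\ge1/2$, we have $n\in f(\mathbf V)$. Then $V_n'$ is below the $(\mathsf K+1)$-th largest score of $\mathbf V$, so $\mathcal A=\{n\}$ succeeds.

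Both comparisons are strict because they involve scores of different sources. ∎

### B. General Matroids

For a function $g$ of independent variables, write $I(g)=\sum_n\mathbb E\operatorname{Var}(g(\mathbf V)\mid\mathbf V_{-n})$ for its total influence. We use the following case of Bourgain's sharp threshold theorem [21], in its form for general product spaces [23, Sec. 10.5].

**Lemma 13 (Bourgain).** *There are absolute constants $k_0$ and $\delta>0$ with the following property. Let $g$ be a $\{0,1\}$-valued function on a finite product probability space, with $\operatorname{Var}g\ge0.01$ and $I(g)\le5$. With probability at least $\delta$, a random point $\mathbf v'$ has a set $\mathcal A$ of at most $k_0$ coordinates such that*
$$\big|\mathbb E[g(\mathbf V)\mid\mathbf V_{\mathcal A}=\mathbf v'_{\mathcal A}]-\mathbb E\,g(\mathbf V)\big|\ge\delta.$$

The statement in [23] has identical factors. Unequal factors reduce to that case by replacing each factor with the product of all of them and letting $g$ read only the relevant component.

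Suppose first that some basis $\mathcal B$ has $p=\Pr(f(\mathbf V)=\mathcal B)\ge1/2$. If $f(\mathbf V')=\mathcal B$, let $\mathcal S=\emptyset$. Otherwise, (M1) gives an exchange that improves $\mathcal B$ under $\mathbf V'$, and we let $\mathcal S$ be its two elements. Then $w=1-p$, while
$$\Pr\big(f(\mathbf V)\ne f(\mathbf V')\big)\le1-p^2\le2w.$$
If $\mathcal S\ne\emptyset$, the same exchange shows that $f(\mathbf V^{\mathcal S})\ne\mathcal B$. The probability in (3) is therefore at least $pw$, and we have a $(2,\frac12,\frac12)$-probe.

Now suppose that every basis has probability less than $1/2$. In particular, $\mathsf N\ge2$. Let
$$u_n=\Pr(n\in f(\mathbf V)),\qquad\sigma=\sum_nu_n(1-u_n).$$
The selection differs from $\{n:u_n>1/2\}$ with probability at most $\sum_n\min(u_n,1-u_n)\le2\sigma$. Hence $\sigma\ge1/4$.

By (M2), changing score $n$ either leaves the selection unchanged or causes a single exchange involving $n$. Consequently,
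$$\sum_n\Pr\big(f(\mathbf V^n)\ne f(\mathbf V)\big)=2\sum_n\mathbb E\operatorname{Var}\big(\mathbf 1\{n\in f(\mathbf V)\}\mid\mathbf V_{-n}\big)\le2\sigma. \tag{6}$$

Let $J=|f(\mathbf V)\triangle f(\mathbf V')|$, so that $\mathbb EJ=2\sigma$. Resampling one of the $2\mathsf N$ scores changes $J$ by at most $2$. The Efron–Stein inequality and (6) give $\operatorname{Var}J\le8\sigma$. Thus $Y=J/(4\sigma)$ has $\mathbb EY=1/2$ and $\mathbb EY^2\le9/4$. By the Cauchy–Schwarz inequality,
$$\mathbb E[1-e^{-Y}]\ge\mathbb E\frac Y{1+Y}\ge\frac{(\mathbb EY)^2}{\mathbb E[Y(1+Y)]}\ge\frac1{11}. \tag{7}$$

Form a random set $\mathcal T$ by including each source independently with probability $\rho=1/(8\sigma)\le1/2$. Let $g_{\mathcal T}(\mathbf v)=|f(\mathbf v)\cap\mathcal T|\bmod2$. By (7),
$$\mathbb E_{\mathcal T}\operatorname{Var}g_{\mathcal T}=\tfrac14\,\mathbb E\big[1-(1-2\rho)^J\big]\ge\tfrac1{44}.$$
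A single exchange changes $g_{\mathcal T}$ with probability at most $2\rho$. So (6) gives
$$\mathbb E_{\mathcal T}I(g_{\mathcal T})\le\tfrac12\cdot2\rho\cdot2\sigma=\tfrac14.$$
Since $\frac1{44}-\frac1{80}>0.01$, some $g=g_{\mathcal T}$ has $\operatorname{Var}g-I(g)/20>0.01$. Because $\operatorname{Var}g\le1/4$, this $g$ satisfies both hypotheses of Lemma 13.

If $\mathbf V'$ has a set $\mathcal A$ as in that lemma, let $\mathcal S$ be one such set, padded to two members if necessary. Otherwise let $\mathcal S=\emptyset$. Then $w\ge\delta$, which gives (2) with $c_1=\delta$.

Given $\mathbf V'$ with $\mathcal S\neq\emptyset$, the means of $g(\mathbf V^{\mathcal A})$ and $g(\mathbf V)$ differ by at least $\delta$. These two variables therefore differ with probability at least $\delta$. Since $g$ is a function of $f$, condition (3) holds with $c_2=\delta$.

Taking $k=\max(k_0,2)$ and $c=\min(\delta,\frac12)$ covers both cases. ∎

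## Appendix D: Proof of Theorem 8

We work in Context 11 with an interactive competitor.

**Lemma 14.** *At an audit in slot $t$, let $\mathcal S$ be a set of at least two sources. Suppose that, for every $n\in\mathcal S$, no member of $\mathcal S$ is behind at $\mathbf Z^n$. Then the competitor makes the same selection at all $\mathbf Z^{\mathcal A}$ with $\mathcal A\subseteq\mathcal S$.*

*Proof.* We show by induction over the competitor's rounds that all these inputs produce the same transcript through slot $t$. Assume that they do before some round. A source outside $\mathcal S$ has the same history in every input, so it acts identically. The same holds for $n\in\mathcal S$ if the round is in a slot at most $\ell_n$.

In a later slot, source $n\in\mathcal S$ has one of two histories. With the history in $Z_n'$, it acts as it does at $\mathbf Z^n$, where it is silent. With the history in $Z_n$, it acts as it does at $\mathbf Z^m$ for any $m\in\mathcal S\setminus\{n\}$, where it is also silent. ∎

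The set $\mathcal S$ depends on $\mathbf Z'$, so the inputs $\mathbf Z^{\mathcal A}$ need not have the law of $\mathbf Z$. The next lemma controls this change of measure.

**Lemma 15.** *Let $\mathbf Z,\mathbf Z'$ be independent with the same product law, and let $\omega$ be independent of both. Let $\mathcal E$ be an event of probability $w$, and let $\mathcal A$ be a set of at most $j$ coordinates, both determined by $(\mathbf Z',\omega)$. Then every $\{0,1\}$-valued function $e$ satisfies*
$$\mathbb E\big[\mathbf 1_{\mathcal E}\,e(\mathbf Z^{\mathcal A})\big]\le\sqrt{2^jw\,\mathbb E\,e(\mathbf Z)}.$$

*Proof.* For each fixed set $\mathcal I$, define
$$h_{\mathcal I}(\mathbf z)=\Pr(\mathcal E,\ \mathcal A=\mathcal I\mid\mathbf Z'_{\mathcal I}=\mathbf z_{\mathcal I}),$$
and let $h=\sum_{\mathcal I}h_{\mathcal I}$. The left side of the claim equals $\mathbb E[h(\mathbf Z)e(\mathbf Z)]$, and $\mathbb E\,h(\mathbf Z)=w$.

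Fix $\mathcal I$ with $|\mathcal I|\le j$, and fix $\mathcal L\subseteq\mathcal I$. For every $\mathcal J$ with $\mathcal J\cap\mathcal I=\mathcal L$, independence of the coordinates gives
$$\mathbb E[h_{\mathcal J}(\mathbf Z)\mid\mathbf Z_{\mathcal I}=\mathbf z_{\mathcal I}]=\Pr(\mathcal E,\ \mathcal A=\mathcal J\mid\mathbf Z'_{\mathcal L}=\mathbf z_{\mathcal L}).$$
These events are disjoint as $\mathcal J$ varies, so the terms sum to at most $1$. Summing over $\mathcal L$ gives $\mathbb E[h(\mathbf Z)\mid\mathbf Z_{\mathcal I}]\le2^j$. Since $h_{\mathcal I}$ depends only on the coordinates in $\mathcal I$,
$$\mathbb E\,h(\mathbf Z)^2=\sum_{\mathcal I}\mathbb E[h_{\mathcal I}(\mathbf Z)h(\mathbf Z)]\le2^jw.$$
The Cauchy–Schwarz inequality completes the proof. ∎

*Proof of Theorem 8.* Suppose that the policy uses $(k,c_1,c_2)$-probes, with $k\ge2$ and $c_2\le1$. Fix an audit and condition on the record before it. Let $\mathcal S=\mathcal S(\mathbf V',\omega)$ and $w=\Pr(\mathcal S\neq\emptyset)$, and put
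$$\kappa=\sum_n\Pr\big(n\in\mathcal S\text{ and some member of }\mathcal S\text{ is behind at }\mathbf Z^n\big).$$

By Lemma 12(a), exchanging $Z_n$ and $Z_n'$ preserves the joint law. This exchange turns the set computed by source $n$ into $\mathcal S$, and turns the true state vector into $\mathbf Z^n$. The audit therefore produces, in expectation,
$$\frac\eta L\,\mathbb E|\mathcal S|^2\le\frac\eta Lk^2w\ \text{ reports, and at least }\ \frac\eta L\kappa\ \text{ paid reports.} \tag{8}$$

On the event in (3), either the hypothesis of Lemma 14 fails, or the competitor is wrong at some $\mathbf Z^{\mathcal A}$ with $\mathcal A\subseteq\mathcal S$. The first possibility has probability at most $\kappa$.

For the second, list $\mathcal S$ in increasing order. Each set of positions $\mathcal J\subseteq[k]$ specifies a subset of $\mathcal S$ with at most $|\mathcal J|$ members, and every subset arises this way. Apply Lemma 15 to each of them with $\mathcal E=\{\mathcal S\ne\emptyset\}$. Since $\sum_{\mathcal J}2^{|\mathcal J|/2}=(1+\sqrt2)^k\le6^{k/2}$, we obtain
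$$c_2w\le\kappa+\sqrt{6^kw\,\mathbb E\,e(\mathbf Z)}\le\kappa+\frac{c_2w}2+\frac{6^k}{2c_2}\,\mathbb E\,e(\mathbf Z).$$

Let $\overline W$ be the average of $w$ over records and over the $\mathsf TL$ audits. Rearranging and using (8) with Lemma 12(a) and (c),
$$\overline W\le\frac2{c_2}\cdot\frac{R^*}\eta+\frac{6^k}{c_2^2}\,P^*.$$
Also, $R\le k^2\eta\overline W$ by (8), and $P\le\overline W/c_1$ by (2) and Lemma 12(b).

The theorem follows with $\mathsf C=(k^2+1/c_1)\,6^k/c_2^2$, which is an absolute constant by Theorem 7. Substituting $(k,c_1,c_2)=(2,1,\frac1{12})$ gives (4). ∎

## Appendix E: Proof of Theorem 10

Both policies use a twin only through its scores. Given the record, a source's action therefore depends on its history only through $X_n(t)$. By the Markov property, its posterior can be kept as a vector of length $\mathsf Q$, maintained by three operations.

- Between slots, multiply by the transition matrix.
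- After a silence, multiply each entry by the probability of silence in that state, and normalize.
- After a report, replace the vector by the point mass at the reported observation.

None of these uses earlier observations, so reports need not contain them.

For the interactive policy, let $\omega$ consist of $\mathbf V''$ and a random ordering of the sources that makes the two uniform choices. The probabilities of silence are found by evaluating the probe at each of the chosen source's at most $\mathsf Q$ scores. There are $\mathsf T\lceil\mathsf N\eta\rceil$ audits, so the total work is polynomial.

For the one-way policy, induction over audits shows that a source's posterior at a given audit is determined by the slot and value of its latest report. There are at most $\mathsf{TQ}+1$ possibilities. Propagating these posteriors together with their probabilities gives each $\Lambda_m$.

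It remains to compute $\mathbb E[q_n\mid V_n=v,\,V_n'=v']$. Order the pooled scores, placing $V_m$ before $V_m'$ when they are equal. Sum over the at most $2\mathsf{NQ}$ choices for the owner, copy and value of the $2\mathsf K$-th pooled score. For each choice, restrict the owner's pair accordingly and consider four counts:

1. the pooled scores at or above the chosen one;
2. the sources with exactly one such score;
3. the sources $m\neq n$ with $V_m>v$;
4. the sources $m\ne n$ with $V_m>v'$.

The first count must equal $2\mathsf K$, and the second is then $|\mathcal C|$. The last two determine whether changing $v$ to $v'$ changes the selection. Whether $n\in\mathcal C$ is determined by $v$, $v'$ and the chosen score.

Each count is at most $2\mathsf N$ and is a sum of contributions from independent sources. Their joint law is therefore obtained by $\mathsf N$ convolutions of polynomial size. This gives the reporting probabilities at each of the $\mathsf T\lceil\eta\rceil$ audits, and hence $W$. ∎
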